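\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Reconstruction of Markov Databases From Repeated Releases Under Random Column Repetitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A database with shuffled rows and randomly deleted or replicated columns cannot be matched to its original if its growth rate exceeds the matching capacity. In this paper, the same database is released many times, with fresh randomness each time, to an attacker who has no reference copy. The rows are independent Markov chains with a known positive transition matrix, and the retained entries are noiseless. For exponentially many releases, a sharp threshold on the growth rate is established. Below it, almost all rows can be reconstructed. Above it, the mutual information between a given row and all the releases vanishes, so that even membership inference fails. The threshold is characterized by a limiting rank formula, and in single-letter form when the columns are \emph{i.i.d.} It decreases to the matching capacity as the exponent of the number of releases tends to zero, and below the matching capacity logarithmically many releases suffice. If the releases are unlimited in number but each retains at most a fraction $\alpha$ of the columns, the threshold is attained in time polynomial in the number of rows. It then equals the entropy minus the Hamming rate-distortion function at $\alpha$ for \emph{i.i.d.} columns. For Markov rows, it equals the full entropy rate once $\alpha$ reaches the error probability of one-step prediction.
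\end{abstract}

\section{Introduction}
Removing names from a database does not prevent its users from being identified through correlated public data~\cite{narayanan}. The information-theoretic limits of this attack were first studied by Cullina \emph{et al.}~\cite{cullina} and Shirani \emph{et al.}~\cite{shirani}. For time-indexed data, Bakirtas and Erkip~\cite{be22} considered a Markov database whose rows are shuffled and whose columns are deleted or replicated at random. They showed that column histograms reveal the repetition pattern, and that the matching capacity $C$ equals the erasure bound. Their later work treats noise, row-dependent patterns and unknown distributions~\cite{be23,be24}.

These results are meant to guide the publication of anonymized data, and they suggest a rule: delete enough columns that the growth rate exceeds $C$. The rule leaves two questions open. First, the failure of matching does not by itself mean that nothing is learned about a user. Second, a database is often sampled and released more than once, and separate releases can be combined~\cite{ganta}. The histograms of~\cite{be22} make this easy, since they label a column in the same way in every release that contains it.

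Several lines of work are related to these questions. Wang and Hu~\cite{wanghu} determined when a fixed number of shuffled views can be matched to one another. Above $C$, a typical row of one of our releases has exponentially many identical copies, so an attack has to work with counts. Reconstruction from counts goes back to Dinur and Nissim~\cite{dinur}. Kasiviswanathan \emph{et al.}~\cite{krsu,krs} analyzed noisy contingency tables of constant order, for an attacker who knows all columns but one. Membership inference is usually treated as a separate and weaker attack~\cite{dssu}. Levi and Dagan~\cite{levi} convert it into reconstruction for learning algorithms, under a specially constructed distribution of polynomial support, and~\cite{cairney} locates a reconstruction transition for differentially private mechanisms. In lossy population recovery~\cite{psw} each sample is a single row, and in matrix trace reconstruction~\cite{kmmp} the rows keep their order. To our knowledge, the threshold for repeated shuffled releases has not been determined.

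In this paper, we determine this threshold for noiseless releases of a Markov database with a known positive transition matrix. With $n$ columns and $2^{nE}$ releases, we show that there is a single critical growth rate $\Gamma$. Below it, an attacker with no side information recovers almost all rows. Above it, an attacker who is handed a row cannot tell whether it is in the database. We express $\Gamma$ through the rank of a random $0$--$1$ matrix. We give a single-letter lower bound on $\Gamma$ for every such chain and prove that it is exact for \emph{i.i.d.} columns. The matching capacity turns out to be the limit of $\Gamma$ as $E\to0$. It is the rate at which the number of releases needed for reconstruction jumps from $O(\log n)$ to $2^{\Omega(n)}$. As a special case, we obtain the threshold for the publication of all contingency tables of order $\alpha n$, together with a polynomial-time attack.

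Section~\ref{sec:form} formulates the problem. Section~\ref{sec:ach} states the results and proves achievability, and Section~\ref{sec:conv} proves the converse. The capacity is evaluated in Section~\ref{sec:eval}, and Section~\ref{sec:concl} concludes.

\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$, $x_A=(x_j)_{j\in A}$ and $[a]^+=\max\{a,0\}$. Logarithms are binary, $H_b$ is the binary entropy function, and $\KL(a\|b)$ is the binary relative entropy. Distances between strings are Hamming distances. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$.

\section{Problem Formulation}\label{sec:form}

\begin{defn}{\textbf{(Markov Database)}}
Let $\X=[q]$ with $q\ge2$, and let $\mathbf P$ be a transition matrix on $\X$ with smallest entry $p_*>0$. Let $\pi$ be its stationary distribution, $\mu$ the law of $n$ steps of the stationary chain, and $\bar H$ the entropy rate. A \emph{Markov database} $\mathbf D$ has $m=m_n$ independent rows $D_1,\dots,D_m$ with law $\mu$. Its set of rows is $\mathcal D\subseteq\X^n$, and its \emph{growth rate} is $R=\lim\frac1n\log m_n>0$.
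\end{defn}

This includes the chains $\mathbf P=\gamma\mathbf I+(1-\gamma)\mathbf U$ of~\cite{be22}. We say that the columns are \emph{i.i.d.} if every row of $\mathbf P$ equals $\pi$.

\begin{defn}{\textbf{(Release)}}
Let $p_S$ be a finitely supported distribution on the nonnegative integers, with $\delta=p_S(0)\in(0,1)$. Put $\beta=1-\delta$ and fix a \emph{cap} $\alpha>\beta$. A \emph{release} is formed by drawing $S_1,\dots,S_n$ \emph{i.i.d.} from $p_S$, replacing column $j$ of $\mathbf D$ with $S_j$ copies of itself, and permuting the rows uniformly. Its \emph{retained set} is $A=\{j:S_j\ge1\}$. The release is \emph{published} if $|A|\le\alpha n$, and is replaced with a blank otherwise.
\end{defn}

For $\alpha\ge1$ there is no cap, and a release is exactly the column repeated database of~\cite{be22}.

\begin{defn}{\textbf{(Release Exponent)}}
The attacker observes a sequence $\mathcal R$ of $T=T_n$ releases of the same $\mathbf D$, with independent patterns and permutations. The attacker knows $n$, $m$, $\mathbf P$, $p_S$ and $\alpha$, but no pattern, permutation or row. The \emph{release exponent} is $E=\lim\frac1n\log T_n$.
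\end{defn}

\begin{defn}{\textbf{(Successful Reconstruction Scheme)}}\label{def:succ}
A \emph{reconstruction scheme} maps $\mathcal R$, possibly at random, to a set $\hat{\mathcal D}\subseteq\X^n$. It is \emph{successful} if
\begin{enumerate}[label=(\alph*)]
\item $D_1\in\hat{\mathcal D}$ w.h.p.,
\item $|\hat{\mathcal D}\setminus\mathcal D|/m\to0$ in probability, and
\item $\mu(\hat{\mathcal D})\to0$ in probability.
\end{enumerate}
The \emph{reconstruction capacity} is the supremum of the growth rates at which a successful scheme exists.
\end{defn}

Condition (c) excludes listing all typical strings when $R>\bar H$. For $R<\bar H$ it follows from (b), since any $2m$ strings have vanishing total probability.

\begin{defn}{\textbf{(Privacy)}}
The releases are \emph{private} if $I(D_1;\mathcal R)\to0$.
\end{defn}

By Pinsker's inequality, privacy means that no test distinguishes $(D_1,\mathcal R)$ from $(X^n,\mathcal R)$, where $X^n\sim\mu$ is the row of an outsider. In particular, it rules out (a) and (c) holding together.

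\begin{defn}{\textbf{(Expected Rank)}}
For retained sets $\A=(A_1,\dots,A_T)$ and a bound $k$, let $\phi(x)$ be the vector of all indicators $\mathbf 1[x_{A_t}=z]$, with $|A_t|\le k$ and $z\in\X^{A_t}$. For a multiset $N$ of strings, let $\phi(N)=\sum_xN(x)\phi(x)$. Thus $\phi(N)$ lists the \emph{tables} of $N$ on the sets $A_t$. For $U\subseteq\X^n$, let $\rk(U)$ be the dimension of the real span of $\{\phi(x):x\in U\}$. The \emph{expected rank} $r_n(M,T,k)$ is the mean rank of $M$ independent rows with respect to $T$ independent retained sets.
\end{defn}

\section{Reconstruction Capacity and Achievability}\label{sec:ach}
All results below refer to the model of Section~\ref{sec:form}. We prove the achievability part of Theorem~\ref{thm:main} in this section and its converse in Section~\ref{sec:conv}.

\begin{thm}{\textbf{(Reconstruction Capacity)}}\label{thm:main}
Let $E>0$. The limit
\begin{equation}
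\Phi(R,E,\alpha)=\lim_{n\to\infty}\tfrac1n\log r_n\big(\lfloor2^{nR}\rfloor,\lfloor2^{nE}\rfloor,\alpha n\big)\label{eq:Phi}
\end{equation}
exists, and the reconstruction capacity is
\begin{equation}
\Gamma(E,\alpha)=\sup\{R\ge0:\Phi(R,E,\alpha)=R\}.\label{eq:Gamma}
\end{equation}
If $R<\Gamma(E,\alpha)$, a successful scheme exists. If $R>\Gamma(E,\alpha)$, the releases are private, and $I(D_1;\mathcal R)\le2^{-\Omega(n)}$.
\end{thm}

Thus there is no interval of rates on which membership can be inferred but the database cannot be rebuilt.

To evaluate $\Gamma$, consider a bit $Z$ and a discrete variable $W$ with a joint law, and let
\[
\dd(W)=\sum_w\Pr(W=w)\,\KL\big(\Pr(Z=1|W=w)\,\|\,\beta\big).
\]
This is convex in the joint law, and $\dd(W,W')=\dd(W)+I(Z;W'|W)$.

\begin{thm}{\textbf{(Single-Letter Characterization)}}\label{thm:single}
Let $E>0$, and let $(X_0,X)$ be two consecutive states of the stationary chain. Then
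\begin{equation}
\Gamma(E,\alpha)\ge\max\big\{H(X|X_0,Y)-[\dd(X_0,X,Y)-E]^+\big\},\label{eq:lower}
\end{equation}
where the maximum is over $Y\in\X$ and $Z\in\{0,1\}$, jointly distributed with $(X_0,X)$, such that
\begin{equation}
X=Y\text{ if }Z=0,\quad\Pr(Z=1)\le\alpha,\quad\dd(X_0,X)\le E.\label{eq:cons}
\end{equation}
If the columns are \emph{i.i.d.}, the bound is tight and $X_0$ may be dropped:
\begin{equation}
\Gamma(E,\alpha)=\max\big\{H(X|Y)-[\dd(X,Y)-E]^+\big\},\label{eq:iid}
\end{equation}
subject to \eqref{eq:cons} with $\dd(X)$ in place of $\dd(X_0,X)$.
\end{thm}

Here $Y$ is a prediction of $X$, and $Z$ marks the retained columns. Every prediction error has to be retained, and $\dd$ is the exponent of the waiting time for such a release. Formula \eqref{eq:iid} is a concave maximization over a convex set.

Next, let $X^n\sim\mu$ and let $A$ be an independent retained set. The erasure bound is~\cite{lihan}
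\begin{equation}
C=\lim_{n\to\infty}\tfrac1nH(X_A|A)=\beta^2\sum_{r\ge0}\delta^rH(X_0|X_{-r-1}).\label{eq:C}
\end{equation}
It is the matching capacity found in~\cite{be22}.

\begin{thm}{\textbf{(Role of the Matching Capacity)}}\label{thm:C}
If $R<C$, there is a constant $c_0$ such that $\lceil c_0\log n\rceil$ releases admit a successful scheme. There is also a constant $c_1=c_1(\mathbf P,\delta)$ such that for all $E>0$,
\begin{equation}
C\le\Gamma(E,\alpha)\le C+E+c_1\sqrt E.\label{eq:sandwich}
\end{equation}
Hence, if $R>C$, then $\lfloor2^{nE}\rfloor$ releases are private for some $E>0$.
\end{thm}

Let $p_e=1-\sum_a\pi(a)\max_xP_{a,x}$ be the error probability of the best one-step predictor.

\begin{cor}{\textbf{(Loss of All Protection)}}\label{cor:sat}
Without a cap, $\Gamma(E,1)=\bar H$ whenever $E\ge p_e\log(1/\beta)$. For \emph{i.i.d.} columns, this condition is also necessary.
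\end{cor}

We call the releases \emph{unlimited} if $E>\log(1/\min\{\beta,\delta\})$. In this case, w.h.p.\ every set of at most $\alpha n$ columns is retained in some release. Observing $\mathcal R$ then amounts to observing all contingency tables of order at most $\alpha n$.

\begin{cor}{\textbf{(Unlimited Releases)}}\label{cor:unl}
Let the releases be unlimited.
\begin{enumerate}[label=(\alph*)]
\item For \emph{i.i.d.} columns, $\Gamma=H(X)-\mathsf R(\alpha)$, where $\mathsf R$ is the Hamming rate-distortion function of $\pi$.
\item If $\alpha\le(q-1)p_*$, then $\Gamma=H_b(\alpha)+\alpha\log(q-1)$.
\item If $\alpha\ge p_e$, then $\Gamma=\bar H$.
\end{enumerate}
\end{cor}

For the chains of~\cite{be22} with uniform $\pi$ and $\gamma\ge0$, we have $p_e=(q-1)p_*$, so (b) and (c) cover every cap. For example, take a binary symmetric chain with flip probability $0.1$, and let $\beta=0.09$ and $\alpha=0.1$. The matching capacity is at most $0.09$. With unlimited releases the reconstruction capacity is the full entropy rate, about $0.469$, although no release shows more than a tenth of the columns.

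\begin{thm}{\textbf{(Efficient Reconstruction)}}\label{thm:eff}
If the releases are unlimited and $R<\Gamma(E,\alpha)$, there is a successful scheme that uses $m^{O(1)}$ arithmetic operations.
\end{thm}
\begin{proof}
See Appendix~\ref{app:eff}.
\end{proof}

Our scheme for Theorem~\ref{thm:main} has three phases. Histograms identify the columns. A large rank yields, for most strings, a membership test with a small advantage. Averaging this test over random sub-databases then makes it reliable enough to apply to all strings at once. We first collect the tools.

Changing one symbol of $x$ affects at most two factors of $\mu(x)$, and each factor lies in $[p_*,1]$. Hence
\begin{equation}
\mu(x')\le p_*^{-2d}\mu(x)\quad\text{if $x,x'$ are at distance $d$.}\label{eq:lip}
\end{equation}
We also use concentration for Markov chains~\cite{marton,kr}. If $W^n$ has all transition probabilities at least $p$, and changing one coordinate changes $f$ by at most $b$, then
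\begin{equation}
\Pr(|f(W^n)-\Ex f(W^n)|\ge s)\le2e^{-p^2s^2/(2nb^2)}.\label{eq:conc}
\end{equation}
Indeed, two copies of the chain can be coupled to meet with probability $p$ at each step. The Doob martingale therefore has increments at most $b/p$, and Azuma's inequality applies. Taking $f=-\log\mu$ and $f=$ the distance to a set gives, for fixed $\epsilon>0$:
\begin{enumerate}[label=(F\arabic*),leftmargin=2.4em]
\item $|\log\mu(X^n)+n\bar H|\le\epsilon n$, except with probability $2^{-\Omega(n)}$.
\item If $\mu(U)\ge2^{-o(n)}$, then $X^n$ is within distance $\epsilon n$ of $U$, except with probability $2^{-\Omega(n)}$.
\end{enumerate}

\begin{lem}{\textbf{(Properties of the Rank)}}\label{lem:rank}
The limit \eqref{eq:Phi} exists for $R,E\ge0$ and $\alpha>\beta$. We have $\Phi=R$ for $R<\Gamma$ and $\Phi<R$ for $R>\Gamma$. The function $\Gamma$ is concave, is continuous for $E>0$, and is at most $\bar H$. Moreover:
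\begin{enumerate}[label=(\alph*)]
\item If $V$ is the span of the vectors $\phi$ of $M$ independent rows, then a further independent row satisfies $\Pr(\phi(X^n)\notin V)\le r_n(M,T,k)/M$.
\item Let $T=\lfloor2^{nE}\rfloor$, $k=\alpha n$, $\rho\ge0$ and $c>0$. Suppose that for infinitely many $n$ there is a set $G$, possibly depending on $\A$, with $\Ex\rk(G)\le2^{n\rho}$ and $\Ex\mu(G^c)\le2^{-cn}$. Then $\Gamma(E,\alpha)\le\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

\begin{lem}{\textbf{(Identification of the Columns)}}\label{lem:sync}
If $T\ge c_0\log n$ for a large enough constant $c_0$, then w.h.p.\ the attacker recovers the retained set of every published release, and the table of $\mathbf D$ on that set.
\end{lem}
\begin{proof}
See Appendix~\ref{app:sync}.
\end{proof}

Now fix $R<\Gamma(E,\alpha)$. By continuity, there is $0<\eta<\min\{E,\alpha-\beta\}$ with
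\begin{equation}
R+3\eta<\Gamma(E-\eta,\alpha-\eta)\le\bar H.\label{eq:eta}
\end{equation}
Choose $\epsilon\in(0,\frac12)$ so that
\begin{equation}
H_b(\epsilon)+\epsilon\log\frac{2q}{\beta p_*^2}<\frac\eta2.\label{eq:eps}
\end{equation}
For the rest of this section, $\A$ consists of $T'=\lfloor2^{n(E-\eta)}\rfloor$ independent retained sets, and $\phi$ uses the bound $(\alpha-\eta)n$. Let $N_\lambda$ be a \emph{Poisson database}, whose counts $N_\lambda(x)$ are independent Poisson variables with means $\lambda\mu(x)$. We write $N+y$ for $N$ with the row $y$ added. Let $\Delta_\lambda(y)$ be the total variation distance between the laws of $(\A,\phi(N_\lambda+y))$ and $(\A,\phi(N_\lambda))$.

\begin{lem}{\textbf{(Weak Membership Tests)}}\label{lem:weak}
There is a sequence $a_n=2^{-o(n)}$ such that $\mu\{y:\Delta_{2m}(y)\ge a_n\}\to1$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:weak}.
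\end{proof}

The last tool is the read-$k$ tail bound of~\cite{glss}, in a weighted form.

\begin{lem}{\textbf{(Averages of Local Functions)}}\label{lem:read}
Let $B$ be a random index with finitely many values. For each value, let $g_B\in[0,1]$ be a function of some members of a finite family of independent variables, which is independent of $B$. Suppose each variable is read by $g_B$ with probability at most $\kappa$. Then $F=\Ex_B\,g_B$ satisfies $\Pr(|F-\Ex F|\ge s)\le2e^{-2s^2/\kappa}$.
\end{lem}
\begin{proof}
Finner's inequality~\cite{finner} states that $\Ex\prod_BG_B^{w_B}\le\prod_B(\Ex G_B)^{w_B}$ for nonnegative $G_B$, provided that the weights of the functions reading any one variable sum to at most one. Take $w_B=\Pr(B)/\kappa$ and $G_B=e^{t\kappa(g_B-\Ex g_B)}$. Hoeffding's lemma gives $\Ex e^{t(F-\Ex F)}\le e^{t^2\kappa/8}$, and the Chernoff bound completes the proof.
\end{proof}

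\begin{proof}[Proof of Achievability]
Let
\[
\mathcal G=\{y:\Delta_{2m}(y)\ge a_n,\ \mu(y)\le2^{-n(R+2\eta)}\}.
\]
By Lemma~\ref{lem:weak}, (F1) and \eqref{eq:eta}, $\mu(\mathcal G)\to1$. For $y\in\mathcal G$, choose a $\{0,1\}$-valued test $\psi_y$ and a number $\theta_y$ with
\begin{align*}
\Ex\psi_y(\A,\phi(N_{2m}))&=\theta_y,\\
\Ex\psi_y(\A,\phi(N_{2m}+y))&\ge\theta_y+a_n.
\end{align*}
For $j\in[n]$, let the random set $B$ consist of $j$ and $\lfloor\epsilon n\rfloor$ independent uniform indices, and let $\mathcal C=\{x:x_B=y_B\}$. For a multiset $N$, define
\begin{equation}
F_{y,j}(N)=\Ex\,\psi_y\big(\A,\phi(N|_{\mathcal C}+N'|_{\mathcal C^c})\big).\label{eq:F}
\end{equation}
The expectation is over $B$, $\A$ and an independent copy $N'$ of $N_{2m}$. In words, the rows that agree with $y$ on $B$ are kept, and all other rows are resampled. The scheme is as follows.

\begin{enumerate}[label=\textbf{\arabic*)},leftmargin=1.3\parindent]
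\item Recover the retained sets and tables by Lemma~\ref{lem:sync}. For each blank, draw a retained set from its conditional law given $|A|>\alpha n$. Since the lemma fails with probability $o(1)$, we may assume that the attacker holds \emph{i.i.d.} sets $A_t$, independent of $\mathbf D$, and the tables of the published ones.
\item Draw $M_0\sim\mathrm{Poisson}(2m)$, generate $[M_0-m]^+$ independent dummy rows, and add them to the tables. The enlarged database $N$ has the law of $N_{2m}$, up to total variation $o(1)$.
\item For each $j$, run $\lceil2^{\epsilon n}\rceil$ trials. In a trial, draw $B$ and scan the unused releases until $T'$ of them with $A_t\supseteq B$ are found. In each of these sets, redraw the membership of the indices in $B$, independently with probability $\beta$. Call the results $A_t'$.
\item In each trial and for each $y\in\mathcal G$, evaluate the test in \eqref{eq:F}, with $\A=(A_t')$ and a simulated $N'$. Let $\hat F_{y,j}$ be the average over the trials.
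\item Accept $y\in\mathcal G$ if $\hat F_{y,j}>\theta_y+a_n/2$ for every $j$. Output the accepted strings that are not dummy rows.
\end{enumerate}

We first check Steps 3 and 4. The sets $A_t'$ form a fresh copy of $\A$, independent of $B$ and of the other trials. If $|A'_t|\le(\alpha-\eta)n$, then $A_t=A_t'\cup B$ has size at most $\alpha n$, so release $t$ is published. Its table determines the table of $N|_{\mathcal C}$ on $A_t'$, as Step 4 requires. The expected number of releases scanned is at most $n\lceil2^{\epsilon n}\rceil T'\beta^{-\epsilon n-1}$. This is $o(T)$ by \eqref{eq:eps}, so w.h.p.\ the supply suffices. Given $N$, the trials yield \emph{i.i.d.} bits with mean $F_{y,j}(N)$. Hoeffding's inequality and a union bound over at most $nq^n$ pairs show that w.h.p.
\begin{equation}
|\hat F_{y,j}-F_{y,j}(N)|\le a_n/8\quad\text{for all }y,j.\label{eq:est}
\end{equation}

Next, let $\mathcal B(y)$ be the ball of radius $\epsilon n$ around $y$. It has at most $2^{n(H_b(\epsilon)+\epsilon\log q)}$ points. By \eqref{eq:lip} and \eqref{eq:eps}, for large $n$,
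\begin{equation}
2m\,\mu(\mathcal B(y))\le2^{-\eta n}\quad\text{for all }y\in\mathcal G.\label{eq:ball}
\end{equation}
Let $N^y$ be $N$ with all rows in $\mathcal B(y)$ removed. The database $N|_{\mathcal C}+N'|_{\mathcal C^c}$ is Poisson, $y\in\mathcal C$, and $N^y=N$ except with probability $2^{-\eta n}\le a_n/8$. Hence
\begin{align*}
|\Ex F_{y,j}(N^y)-\theta_y|&\le a_n/8,\\
\Ex F_{y,j}(N^y+y)&\ge\theta_y+7a_n/8.
\end{align*}
For fixed $B$, both functions read only the counts $N(x)$ with $x\in\mathcal C\setminus\mathcal B(y)$. A string outside $\mathcal B(y)$ lies in $\mathcal C$ with probability at most $\kappa=(1-\epsilon)^{\lfloor\epsilon n\rfloor}=2^{-\Omega(n)}$. By Lemma~\ref{lem:read}, a deviation of $a_n/8$ therefore has doubly exponentially small probability. So w.h.p., for all $y\in\mathcal G$ and all $j$,
\begin{equation}
F_{y,j}(N^y)\le\theta_y+\tfrac14a_n,\quad F_{y,j}(N^y+y)\ge\theta_y+\tfrac34a_n.\label{eq:sep}
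\end{equation}

Assume \eqref{eq:est} and \eqref{eq:sep}, and take $y\in\mathcal G$ whose ball contains at most one row of $N$, counted with multiplicity. If it contains none, then $N=N^y$ and $y$ is rejected. If the row is $y$, then $N=N^y+y$ and $y$ is accepted. If the row is $x\ne y$, choose $j$ with $x_j\ne y_j$. Then $x\notin\mathcal C$ for every $B\ni j$, so $F_{y,j}(N)=F_{y,j}(N^y)$ and $y$ is rejected.

Errors on $\mathcal G$ thus occur only when $\mathcal B(y)$ contains two or more rows. By \eqref{eq:eps} and \eqref{eq:ball}, the expected number of such $y$ is at most
\[
\sum_{y\in\mathcal G}\big(2m\mu(\mathcal B(y))\big)^2\le2^{-\eta n}\cdot2m\cdot2^{\eta n/2}=o(m).
\]
This gives (b) in Definition~\ref{def:succ}, and hence (c). Finally, w.h.p.\ $D_1\in\mathcal G$, and by \eqref{eq:ball} no other real or dummy row lies in $\mathcal B(D_1)$. This gives (a).
\end{proof}

\section{Converse}\label{sec:conv}
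The converse holds even if the retained sets are revealed. It shows that above $\Gamma$ all the tables together carry only $o(m)$ bits.

\begin{proof}[Proof of Converse]
Let $R>\Gamma(E,\alpha)$. By continuity, there are $E'>E$ and $R'$ with $\Gamma(E',\alpha)<R'<R$. Additional releases can only increase the leakage, so we take $T=\lfloor2^{nE'}\rfloor$. Let $\A$ be the retained sets, and let $\phi$ use the bound $\alpha n$.

Because the rows of each release are shuffled uniformly, $\mathcal R$ can be generated from $(\A,\phi(\mathbf D))$ and independent randomness. Because the rows of $\mathbf D$ are independent and exchangeable,
\begin{equation}
mI(D_1;\mathcal R)\le\sum_{i=1}^mI(D_i;\phi(\mathbf D)|\A)\le H(\phi(\mathbf D)|\A).\label{eq:c1}
\end{equation}

Draw $M=\lfloor2^{nR'}\rfloor$ auxiliary rows, and let $V$ be the span of their vectors $\phi$. Since $\Phi(R',E',\alpha)<R'$, Lemma~\ref{lem:rank}(a) gives
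\[
\theta:=\Pr(\phi(D_1)\notin V)\le2^{-\Omega(n)}.
\]
Given $\A$, the space $V$ is independent of $\mathbf D$, so we may also condition on $V$ in \eqref{eq:c1}. We describe $\phi(\mathbf D)$ in two parts.

First, for each $i$ we state whether $\phi(D_i)\in V$, and we state $D_i$ if not. This has entropy at most $m(H_b(\theta)+\theta n\log q)$. Second, we state the sum of the remaining vectors. This sum lies in $V$ and has entries in $\{0,\dots,m\}$. A vector in $V$ is determined by a fixed set of $\dim V\le M$ coordinates, so the sum has entropy at most $M\log(m+1)$. Therefore
\[
I(D_1;\mathcal R)\le H_b(\theta)+\theta n\log q+\frac Mm\log(m+1)\le2^{-\Omega(n)}.
\]
Private releases admit no successful scheme, so Theorem~\ref{thm:main} follows.
\end{proof}

\section{Evaluation of the Capacity}\label{sec:eval}
We use the standard estimates for types and conditional type classes~\cite[Ch.~2]{ck}.

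\subsection{Lower Bound in Theorem~\ref{thm:single}}
A \emph{predictor} $g$ assigns a guess for $x_j$ to every prefix $(x_1,\dots,x_{j-1})$. Let $\mathrm{err}(x)$ be the set of positions where the guess is wrong. Let $\mathcal I_g$ be the set of $x$ for which $\mathrm{err}(x)$ is contained in some published retained set. The next lemma is a triangularity argument of the kind used for lexicographic standard monomials~\cite{lex}. Its use to bound a span parallels the analysis of Reed--Muller codes under erasures~\cite{asw}.

\begin{lem}{\textbf{(Predictable Strings Are Independent)}}\label{lem:ind}
The vectors $\phi(x)$, $x\in\mathcal I_g$, are linearly independent.
\end{lem}
\begin{proof}
Order $\X^n$ lexicographically, putting the guessed symbol first after every prefix. For $x\in\mathcal I_g$, let $f_x(x')$ indicate that $x'$ agrees with $x$ on $\mathrm{err}(x)$. This is a linear function of $\phi(x')$, and $f_x(x)=1$. If $x'$ precedes $x$ and they first differ at $j$, then $x_j$ is not the guess. So $j\in\mathrm{err}(x)$ and $f_x(x')=0$. The matrix $(f_x(x'))$ is therefore triangular with unit diagonal.
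\end{proof}

Let $Q$ be a law satisfying \eqref{eq:cons}, and let $\rho$ be its value in \eqref{eq:lower}. Fix $\epsilon>0$. We use $\lfloor2^{n(E+\epsilon)}\rfloor$ releases and the cap $\alpha+\epsilon$. Draw symbols $g_j(a)\sim Q_{Y|X_0=a}$ independently for all $j$ and $a$. Guess $y_j=g_j(x_{j-1})$, with $x_0=1$. Let $w(x)=\Pr_g(x\in\mathcal I_g)$, which depends on $\A$.

Put $u_j=(x_{j-1},x_j)$, and fix $x$ for which the type of $u^n$ is within $n^{-1/3}$ of the law of $(X_0,X)$. By \eqref{eq:conc}, such strings have total probability $1-o(1)$. They satisfy $\mu(x)=2^{-n(\bar H+o(1))}$, and all error terms below are uniform over them. Extend the type of $u^n$ to a joint type $Q_n=Q+o(1)$ whose support lies in that of $Q$. Let $\mathcal T_Y$ and $\mathcal T_Z$ be the corresponding conditional type classes given $u^n$.

The sequence of guesses lies in $\mathcal T_Y$ with probability $2^{-n(I(X;Y|X_0)+o(1))}$, and is then uniform on it. The indicator of a retained set lies in $\mathcal T_Z$ with probability $2^{-n(\dd(X_0,X)+o(1))}$, and is then uniform on it and published. Since $\dd(X_0,X)\le E$, w.h.p.\ at least $L=\lceil2^{n(E-\dd(X_0,X))}\rceil$ releases lie in $\mathcal T_Z$. We keep the first $L$.

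Say that $z\in\mathcal T_Z$ \emph{covers} $y\in\mathcal T_Y$ if $(u^n,y,z)$ has type $Q_n$. In that case $z_j=1$ wherever $y_j\ne x_j$, so the guesses $y$ put $x$ in $\mathcal I_g$. By symmetry, each $z$ covers the same fraction
\[
f=2^{-n(I(Y;Z|X_0,X)+o(1))}
\]
of $\mathcal T_Y$, and each $y$ is covered by the fraction $f$ of $\mathcal T_Z$. The fraction of $\mathcal T_Y$ covered by the $L$ releases is at most $b=\min\{1,Lf\}$, and its mean is $1-(1-f)^L\ge b/2$. So it is at least $b/4$ with probability at least $1/3$. On this event,
\begin{align}
w(x)&\ge2^{-n(I(X;Y|X_0)+[\dd(X_0,X,Y)-E]^++o(1))}\notag\\
&=\mu(x)2^{n(\rho-o(1))}.\label{eq:w}
\end{align}
Hence the set $G$ of strings satisfying \eqref{eq:w} has $\Ex\mu(G)\ge1/3-o(1)$.

Let $0\le R<\rho$, and let $V$ be spanned by the vectors of $M=\lfloor2^{nR}\rfloor$ independent rows. Put $U=\{x:\phi(x)\in V\}$. By Lemma~\ref{lem:ind},
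\[
M\ge\Ex_g|U\cap\mathcal I_g|\ge\mu(U\cap G)\,2^{n(\rho-o(1))}.
\]
A further row therefore lies outside $U$ with probability at least $1/3-o(1)$. By Lemma~\ref{lem:rank}(a), the expected rank is at least $M/4$ for large $n$. Thus $\Gamma(E+\epsilon,\alpha+\epsilon)\ge\rho$, and \eqref{eq:lower} follows by continuity. For \emph{i.i.d.} columns, taking $(X,Y,Z)$ independent of $X_0$ gives the lower bound in \eqref{eq:iid}.\qed

\subsection{Upper Bound in Theorem~\ref{thm:single}}
Let the columns be \emph{i.i.d.}, let $T=\lfloor2^{nE}\rfloor$, and put $E'=E+\epsilon$. Let $G$ consist of the strings $x$ whose type is within $\epsilon$ of $\pi$, and whose joint type with the indicator of each $A_t$ has $\dd(X)\le E'$. For given $x$ and $t$, the last condition fails with probability at most $\poly(n)2^{-nE'}$. So $\Ex\mu(G^c)\le2^{-\Omega(n)}$.

Fix a type $P'$ within $\epsilon$ of $\pi$, with type class $\mathcal T$. Fix a size $k=sn\le\alpha n$. The number $L$ of releases with $|A_t|=k$ has $\Ex L\le2^{n(E-\KL(s\|\beta))}$. Let $\varrho$ be the expected rank of $G\cap\mathcal T$ with respect to these releases, and assume $\varrho>0$. The sum of $\varrho$ over the polynomially many pairs $(P',k)$ bounds $\Ex\rk(G)$.

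Let $\mathcal K$ be the convex set of laws of $(X,Y,Z)$ with $X\sim P'$, $\Pr(Z=1)=s$, and $X=Y$ if $Z=0$. On $\mathcal K$, define the concave functions
\[
F_1=H(X|Y),\qquad F_2=H(X|Y)-\dd(X,Y)+E'.
\]
If $Y$ and $Z$ are independent, then
\begin{equation}
F_2=H(X|Y,Z)+E'-\KL(s\|\beta).\label{eq:F2}
\end{equation}
We bound $\varrho$ in two ways.

\emph{Counting cells.} Among the joint types of $(X,Z)$ with marginals $P'$ and $s$ and with $\dd(X)\le E'$, choose one that maximizes $H(X|Z)-(1-s)H(X|Z=0)=sH(X|Z=1)$. At most $\poly(n)2^{nsH(X|Z=1)}$ cells of each table meet $G\cap\mathcal T$. Set $Y=X$ if $Z=0$. If $Z=1$, draw $Y$ independently from the law of $X$ given $Z=0$, or arbitrarily if $s=1$. Then $Y$ is independent of $Z$, and $H(X|Y,Z)=sH(X|Z=1)$. By \eqref{eq:F2}, this law $Q_1\in\mathcal K$ satisfies
\begin{equation}
\varrho\le\poly(n)2^{nF_2(Q_1)},\qquad\dd(X)\le E'.\label{eq:b1}
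\end{equation}

\emph{Counting representations.} The rank of $\mathcal T$ is the dimension of the span of the cell indicators, viewed as functions on $\mathcal T$. The symmetric group acts on such functions by permuting the columns. By Young's rule~\cite[Sec.~2.11]{sagan}, $\mathbb R^{\mathcal T}$ is a direct sum of at most $(n+1)^{q^2}$ irreducible modules $S^\nu$. Each $\nu$ is a partition of $n$ into at most $q$ parts, and $\nu/n$ majorizes $P'$.

A function of $x_A$ is fixed by the permutations of $[n]\setminus A$, and so is its component in each summand. By the branching rule~\cite[Sec.~2.8]{sagan}, the dimension of the fixed subspace of $S^\nu$ is the number of standard tableaux of skew shape $\nu/(n-k)$. This is zero unless $\nu_1\ge n-k$. Also, $\dim S^\nu$ is the number of standard tableaux of shape $\nu$. A standard tableau is determined by the row of each entry. Hence, for some such $\nu$ with $\nu_1\ge n-k$,
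\[
\varrho\le\poly(n)\min\Big\{\tbinom{n}{\nu_1,\dots,\nu_q},\ \Ex L\cdot\tbinom{k}{\nu_1-n+k,\nu_2,\dots,\nu_q}\Big\}.
\]
Let $W\sim\nu/n$, and couple $Z$ to it so that $\Pr(Z=0)=\Pr(Z=0,W=1)=1-s$. The two multinomial coefficients are at most $2^{nH(W)}$ and $2^{nH(W|Z)}$.

A majorized vector is a convex combination of permutations of the vector that majorizes it~\cite[Ch.~2]{mo}. So there is a random permutation $\sigma$ of $\X$, independent of $(W,Z)$, with $\sigma(W)\sim P'$. Put $X=\sigma(W)$ and $Y=\sigma(1)$. This law $Q_2$ lies in $\mathcal K$, and $Y$ is independent of $Z$. Conditioning on $\sigma$ gives $H(X|Y)\ge H(W)$ and $H(X|Y,Z)\ge H(W|Z)$. By \eqref{eq:F2},
\begin{equation}
\varrho\le\poly(n)2^{n\min\{F_1,F_2\}(Q_2)}.\label{eq:b2}
\end{equation}

\emph{Combining the bounds.} If $Q_2$ has $\dd(X)\le E'$, put $Q=Q_2$. Otherwise, choose $Q$ on the segment from $Q_1$ to $Q_2$ with $\dd(X)=E'$. Concavity gives $F_2(Q)\ge\min\{F_2(Q_1),F_2(Q_2)\}$. Moreover $F_1(Q)\ge F_2(Q)$, because $\dd(X,Y)\ge\dd(X)=E'$. In both cases, \eqref{eq:b1} and \eqref{eq:b2} give a law $Q\in\mathcal K$ with $\dd(X)\le E'$ and
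\[
\varrho\le\poly(n)\,2^{n(H(X|Y)-[\dd(X,Y)-E']^+)}.
\]
We now apply Lemma~\ref{lem:rank}(b) and let $\epsilon\to0$. The objective and the constraints are continuous on a compact simplex, so the upper bound in \eqref{eq:iid} follows.\qed

\subsection{Proof of Theorem~\ref{thm:C}}
Let $\mu(x_A)$ denote the marginal probability of $x_A$. By \eqref{eq:lip}, each symbol has conditional probability at least $p_*^2$ given any of the others. So changing $x_j$, or whether $j\in A$, changes $-\log\mu(x_A)$ by at most $2\log(1/p_*)$. Apply \eqref{eq:conc} to the chain $(X_j,\mathbf 1[j\in A])$ and use \eqref{eq:C}. For some $c=c(\mathbf P,\delta)>0$ and every fixed $s>0$,
\begin{equation}
\Pr(|\log\mu(X_A)+nC|\ge sn)\le2^{-cs^2n+o(n)}.\label{eq:XA}
\end{equation}

Let $R<C$, $s=(C-R)/3$ and $T=\lceil c_0\log n\rceil$. W.h.p.\ all releases are published and Lemma~\ref{lem:sync} applies. Call $y$ \emph{light} if $\mu(y_{A_t})\le2^{-n(C-s)}$ for all $t$. Output every light $y$ such that $y_{A_t}$ occurs in table $t$ for all $t$. By \eqref{eq:XA}, w.h.p.\ $D_1$ is light and is output.

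Call a row a \emph{witness} of $y$ if it agrees with $y$ on some $A_t$. Fix an integer $J>(\log q)/s$. Given the retained sets, a light string has $J$ or more witnesses with probability at most $(mT2^{-n(C-s)})^J\le2^{-sJn}$. So w.h.p.\ every light string has fewer than $J$. If $c_0$ is large, then $n^J(1-\beta^J)^T\to0$, so w.h.p.\ every set of $J$ columns is contained in some $A_t$.

Suppose that a light $y$ is not a row. For each witness, choose a column where it differs from $y$. Some $A_t$ contains all these columns, so $y_{A_t}$ does not occur in table $t$. Thus w.h.p.\ only true rows are output, and the scheme is successful. Theorem~\ref{thm:main} then gives $\Gamma\ge C$.

For the upper bound, take $T=\lfloor2^{nE}\rfloor$ and $s=\sqrt{2E/c}$. Let $G$ be the set of $x$ with $\mu(x_{A_t})\ge2^{-n(C+s)}$ for all $t$. By \eqref{eq:XA}, $\Ex\mu(G^c)\le2^{-nE+o(n)}$. At most $2^{n(C+s)}$ cells of each table meet $G$, so $\rk(G)\le2^{n(C+s+E)}$. Lemma~\ref{lem:rank}(b) gives \eqref{eq:sandwich}.\qed

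\subsection{Proofs of the Corollaries}
For Corollary~\ref{cor:sat}, let $Y$ be the best prediction of $X$ from $X_0$. Set $Z=1$ if $X\ne Y$, and draw $Z$ as Bernoulli($\beta$) otherwise. Then $\dd(X_0,X)=\dd(X_0,X,Y)=p_e\log(1/\beta)$, so \eqref{eq:lower} gives $\Gamma\ge\bar H$. Conversely, the value $H(X)$ in \eqref{eq:iid} requires that $Y$ be independent of $X$ and that $\dd(X,Y)\le E$. In that case $\dd(X,Y)\ge\Pr(X\ne Y)\log(1/\beta)\ge p_e\log(1/\beta)$.

For Corollary~\ref{cor:unl}, note that $\dd\le\log(1/\min\{\beta,\delta\})<E$ for every law. So we may take $Z=\mathbf 1[X\ne Y]$, and the maximum in \eqref{eq:lower} becomes
\[
\max\{H(X|X_0,Y):\Pr(X\ne Y)\le\alpha\}.
\]
The same reduction of \eqref{eq:iid} gives (a), and the best predictor gives (c).

For (b), consider the channel from $Y$ to $X$ that errs with probability $\alpha$, uniformly over the other symbols. Its possible output laws are those with all entries at least $\alpha/(q-1)$, and these include every row of $\mathbf P$. Choosing the law of $Y$ given $X_0$ accordingly gives $H(X|X_0,Y)=H_b(\alpha)+\alpha\log(q-1)$. Conversely, all cell indicators are spanned by those with $|A|\le\alpha n$ and $z\in\{2,\dots,q\}^A$. Since $\alpha\le1-1/q$, there are at most $2^{n(H_b(\alpha)+\alpha\log(q-1))}$ of these. Lemma~\ref{lem:rank}(b) with $G=\X^n$ completes the proof.\qed

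\section{Conclusion}\label{sec:concl}
In this paper, we have characterized when a Markov database can be released repeatedly under noiseless column repetitions. A single threshold separates reconstruction without side information from the failure of membership inference. The matching capacity of~\cite{be22} is its limit as the release exponent tends to zero.

The threshold is in single-letter form for \emph{i.i.d.} columns, and for Markov chains in the ranges of Corollaries~\ref{cor:sat} and~\ref{cor:unl}. For other Markov parameters we have the limit formula \eqref{eq:Gamma} and bounds, and we do not claim that \eqref{eq:lower} is tight. We have attained the threshold in polynomial time only for unlimited releases. Our privacy guarantee concerns a random row and an attacker who does not know the other rows, so it is not differential privacy. Noisy entries and the behavior at $R=\Gamma$ remain open.

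\appendix
\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Let $f$ be a monotone submodular set function with $f(\emptyset)=0$. Let $W_1,W_2,\dots$ be \emph{i.i.d.}, and put $g(M)=\Ex f(\{W_1,\dots,W_M\})$. By submodularity the increments of $g$ are nonincreasing, so
\begin{equation}
g(M+1)-g(M)\le g(M)/M.\label{eq:inc}
\end{equation}
With $f=\rk$, this is (a).

We need a weak form of the correlation gap inequality~\cite{adsy}. Let $W_1',\dots,W_M'$ be arbitrarily dependent, with $\Pr(W'_i=w)\le b\Pr(W_1=w)$ for all $i$ and $w$. Take them independent of the $W_i$. Adding them to $\{W_1,\dots,W_M\}$ and using submodularity gives
\begin{align}
\Ex f(\{W'_1,\dots,W_M'\})&\le g(M)+bM\big(g(M+1)-g(M)\big)\notag\\
&\le(1+b)g(M).\label{eq:gap}
\end{align}

Take independent instances with parameters $(n,M,T,k)$ and $(n',M',T',k')$. Form all $MM'$ concatenations of their rows and all $TT'$ concatenations of their retained sets, and use the bound $k+k'$. The resulting matrix contains the Kronecker product of the two original matrices, so its rank is at least the product of their ranks.

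The rank is monotone and submodular both in the set of rows and in the set of releases. Each concatenated retained set has the correct law. The law of each concatenated row is at most $1/p_*$ times the Markov law. Applying \eqref{eq:gap} once to the rows and once to the releases yields
\begin{equation}
r_{n+n'}(MM',TT',k+k')\ge\tfrac{p_*}4\,r_n(M,T,k)\,r_{n'}(M',T',k').\label{eq:super}
\end{equation}

The expected rank is positive, nondecreasing in $M$, $T$ and $k$, and at most $M$. Since $\lfloor ab\rfloor\ge\lfloor a\rfloor\lfloor b\rfloor$, Fekete's lemma shows that the limit \eqref{eq:Phi} exists, and $\Phi\le R$. Now apply \eqref{eq:super} to blocks of lengths $\lfloor\tau n\rfloor$ and $\lfloor(1-\tau)n\rfloor$ with different parameters, using $r_1(1,1,0)=\delta$ for a leftover column. This shows that $\Phi$ is concave in $(R,E,\alpha)$.

The set $\{\Phi=R\}$ is therefore convex. It contains all points with $R=0$, since a release is published w.h.p. Hence $\Phi=R$ for $R<\Gamma$, and $\Gamma$ is concave.

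For (b), note that $r_n(M,T,k)\le\Ex\rk(G)+M\,\Ex\mu(G^c)$. So $\Phi\le\max\{\rho,R-c\}<R$ for every $R>\rho$. Taking $G$ to be the typical set of (F1) gives $\Gamma\le\bar H$. Finally, a finite concave function is continuous on the open set $\{E>0,\ \alpha>\beta\}$.\qed

\subsection{Proof of Lemma~\ref{lem:sync}}\label{app:sync}
The first step is the histogram uniqueness lemma of~\cite{be22}, which we prove for a general positive $\mathbf P$. Let $H_j$ be the number of $1$'s in column $j$, and let $i<j$. Given column $i$, $H_j$ is a sum of $m$ independent Bernoulli variables with parameters in $[p_*,1-p_*]$. By the Kolmogorov--Rogozin inequality~\cite[Ch.~III]{petrov}, each of its values has probability $O(m^{-1/2})$. So $H_1,\dots,H_n$ are distinct except with probability $O(n^2m^{-1/2})=o(1)$.

This event depends only on $\mathbf D$. On it, $H_j$ labels column $j$ in all releases simultaneously, and replicas can be discarded. For large $n$, a given pair $\{j,j+1\}$ is retained in a given release, and that release is published, with probability at least $\beta^2/2$. So all such pairs appear, except with probability at most $n(1-\beta^2/2)^T=o(1)$. The order of the labels within the releases then determines the index of every label.\qed

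\subsection{Proof of Lemma~\ref{lem:weak}}\label{app:weak}
Put $M=\lfloor2^{n(R+3\eta)}\rfloor$, $L=\lfloor2^{n(R+2\eta)}\rfloor$ and $\lambda=2^{n(R+\eta)}$. By \eqref{eq:eta}, the expected rank $r$ of $M$ rows is $M2^{-o(n)}$.

\emph{From rank to information.} Let $W_1,W_2,\dots$ be independent rows. Put $\Sigma_k=\sum_{i\le k}\phi(W_i)$ and $h_k=H(\Sigma_k|\A)$. As for any random walk~\cite{kv}, the increments
\[
\iota_k=h_k-h_{k-1}=I(W_1;\Sigma_k|\A)
\]
are nonnegative, and are nonincreasing by data processing.

Keep each of the first $M$ rows according to a fair coin, and let $\Sigma'$ be the sum of the kept vectors. Given $\A$ and the rows, choose a basis among the $M$ vectors. Given also the coins of the other rows, $\Sigma'$ determines the coins of the basis. So $H(\Sigma'|\A)\ge r$. Conditioning instead on the number of kept rows gives $H(\Sigma'|\A)\le\log(M+1)+h_M$. Finally,
\[
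h_M\le h_L+M\iota_L\le Ln\log q+M\iota_L.
\]
Together, these bounds give $\iota_L\ge2^{-o(n)}$.

\emph{From information to a test.} Let $v$ be the total variation distance between the law of $(W_1,(\A,\Sigma_L))$ and the product of its two marginals. For each value of $(\A,\Sigma_L)$, apply Fano's inequality to a maximal coupling of the posterior and the prior of $W_1$. Averaging gives $\iota_L\le H_b(v)+vn\log q$, so $v\ge2^{-o(n)}$.

The number $v$ is the $\mu$-average over $y$ of the distance between $(\A,\Sigma_{L-1}+\phi(y))$ and $(\A,\Sigma_L)$. We can produce these from $(\A,\phi(N_\lambda+y))$ and $(\A,\phi(N_\lambda))$ by a single operation. Read the number of rows from any table, and add independent rows until there are $L$. If there is no table, nothing needs to be done. The operation fails only if $N_\lambda$ has at least $L$ rows, which has probability at most $\lambda/L$. Hence
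\[
\sum_y\mu(y)\Delta_\lambda(y)\ge v-2\lambda/L=:2a_n,
\]
where $a_n=2^{-o(n)}$. The set $U=\{y:\Delta_\lambda(y)\ge a_n\}$ therefore has $\mu(U)\ge a_n$.

\emph{From a few strings to almost all.} By (F2), it suffices to consider $y$ within distance $\epsilon n$ of some $y'\in U$. Let $\sigma$ exchange the symbols $y_j$ and $y'_j$ in each column $j$, so that $\sigma y=y'$. Applying $\sigma$ to all rows only permutes the cells of each table. It turns $N_{2m}$ into a Poisson database with means
\[
2m\mu(\sigma x)\le2mp_*^{-2\epsilon n}\mu(x)\le\lambda\mu(x)
\]
for large $n$, by \eqref{eq:lip} and \eqref{eq:eps}. Adding an independent Poisson database raises these means to $\lambda\mu(x)$. This converts the testing problem at $(2m,y)$ into the one at $(\lambda,y')$. By data processing, $\Delta_{2m}(y)\ge\Delta_\lambda(y')\ge a_n$.\qed

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
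Choose $\alpha'\in(\beta,\alpha)$ with $R<\Gamma(E,\alpha')$. Let $\mathcal F$ be the span of the functions of at most $\alpha'n$ columns. In this proof, $\rk(U)$ is the dimension of $\mathcal F$ restricted to $U$, which bounds the rank for any releases with cap $\alpha'$.

We first show that $\rk(U_n)\le m$ implies $\mu(U_n)\to0$. Suppose not. By (F2), along a subsequence the $\epsilon n$-neighborhood $G$ of $U_n$ has $\mu(G^c)\le2^{-\Omega(n)}$. Identify $\X$ with $\mathbb Z_q$. Then $G$ is a union of at most $2^{n(H_b(\epsilon)+\epsilon\log q)}$ translates of $U_n$, each of the same rank. For small $\epsilon$, Lemma~\ref{lem:rank}(b) contradicts $R<\Gamma(E,\alpha')$.

By Lemma~\ref{lem:sync}, w.h.p.\ the attacker can compute $\sum_if(D_i)$ for every sum $f$ of functions of at most $\alpha n$ columns. The scheme removes strings of high leverage one at a time, in the manner of outlier removal~\cite{dv}. It maintains a set $U$, initially $\X^n$, outside which all multiplicities are known. Let $K_U$ be the reproducing kernel of $\mathcal F|_U$ in $L^2(U,\mu)$, and let $y\in U$ maximize $K_U(y,y)$. The scheme stops if $U$ is empty or $K_U(y,y)<m$.

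Otherwise, choose $f\in\mathcal F$ equal to $K_U(\cdot,y)/K_U(y,y)$ on $U$. Then $f(y)=1$, and $|f|\le1$ on $U$ by the Cauchy--Schwarz inequality. Also,
\[
\sum_{x\in U}\mu(x)f(x)^2=1/K_U(y,y)\le1/m.
\]
A rescaled Chebyshev polynomial $\tau$ of degree $O(\sqrt n\log n)$ has $\tau(0)=1$ and $|\tau|\le n^{-2}$ on $[1,n]$. Let $\tilde f(x)$ be $f(x)$ times $\tau$ evaluated at the distance from $x$ to $y$. For large $n$, $\tilde f$ is a sum of functions of at most $\alpha n$ columns.

The attacker can therefore compute the sum of $\tilde f(D_i)$ over the rows in $U$. It equals the multiplicity of $y$ plus a sum of $m$ independent terms. These terms have known means, magnitudes at most $n^{-2}$, and total variance at most $n^{-4}$. By Bernstein's inequality, subtracting the means and rounding recovers the multiplicity of $y$, except with probability $e^{-\Omega(n^2)}$. The scheme then removes $y$ from $U$.

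The sequence of sets $U$ does not depend on the data and has at most $q^n$ steps, so w.h.p.\ every step is correct. The final set satisfies
\[
\rk(U)=\sum_{y\in U}\mu(y)K_U(y,y)\le m,
\]
so $\mu(U)\to0$. The scheme outputs exactly the rows outside $U$ and is successful. Each step is linear algebra in dimension $2^{O(n)}$, so the total cost is $2^{O(n)}=m^{O(1)}$.\qed

\end{document}
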